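# Too Many Kernels: SPIKE Tracks Initial Shocks but Cannot Form Moving Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPIKE method of Su, Zhang and Zhao evolves a linear spline with $N$ free knots by Tikhonov-regularized residual minimization. We ask what it computes when $N\to\infty$ while the regularization stays fixed or decreases slowly. For scalar conservation laws, the answer depends on the history of the shock. A moving Lax shock that is present in the initial data is tracked with $L^1$ error $O(N^{-1/4})$, even if it violates the entropy condition. For smooth data, the knots freeze and the method becomes a perturbation of the dispersive Rosenau equation. At fixed regularization it then converges up to the breaking time, and fails to converge beyond it if the first shock is born with nonzero speed. For convex fluxes, its total variation then tends to infinity. The nonconvergence result covers a Buckley–Leverett problem on which the method was originally tested.

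## 1. Introduction

We consider scalar conservation laws on the torus $\mathbb T=\mathbb R/\mathbb Z$:
$$
\partial_tu+\partial_xf(u)=0,\qquad u(\cdot,0)=u_0. \tag{1.1}
$$
Their solutions develop shocks, so a numerical method has two tasks. It must transport existing shocks, and it must create new ones where characteristics meet.

The Stable Physics-Informed Kernel Evolution (SPIKE) method [1] assigns both tasks to one variational principle. The numerical solution $q$ is a sum of $N$ kernels with amplitudes $a_i$ and positions $x_i$, whose velocities minimize
$$
\int_{\mathbb T}|\partial_tq+\partial_xf(q)|^2\,dx+\lambda_a\sum_{i=1}^N\dot a_i^2+\lambda_x\sum_{i=1}^N\dot x_i^2. \tag{1.2}
$$

The obvious way to refine such a computation is to add kernels and leave $\lambda_a,\lambda_x$ unchanged. This is consistent for smooth solutions: their amplitudes are $O(1/N)$, so following them with resting knots costs a penalty of only $O(\lambda_a/N)$. We ask whether SPIKE still performs both tasks under this refinement.

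### 1.1 Related Approaches

Penalized residual minimization over free-knot splines goes back to moving finite elements [2]. Lucier [3] proved convergence through shocks for a different moving mesh method, whose nodes follow characteristics. SPIKE also belongs to the family of neural Galerkin schemes [4]. The error bounds for their regularized versions [5] require a small strong residual, which a shock layer does not provide.

For SPIKE itself, the first version of [1] analyzes a two-kernel example and derives the Rankine–Hugoniot speed formally. The revised version adds amplitude bounds and estimates on the motion of knots in smooth regions. We know of no published theorem on its limit $N\to\infty$ in the presence of shocks.

In machine learning, the freezing of inner parameters at large width is known as lazy training [6, 7]. For univariate ReLU networks it produces a curvature penalty [8]. In our setting it leads to the Rosenau equation [9], whose convergence to (1.1) is known for smooth solutions [10] and with added viscosity [11]. The related BBM equation can retain a non-entropic jump of its initial data [12].

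Our proofs borrow three ideas. Extra conservation laws obstruct the convergence of dispersive and spectral approximations [13, 14, 15]. Shocks are stable in $L^2$ up to a shift [16]. Error estimates near a shock can be improved by layer correctors [17].

### 1.2 Our Contribution

We take $0<\lambda_a,\lambda_x\le1$ and study the regime
$$
N\lambda_a^7\lambda_x^8\to\infty. \tag{1.3}
$$
It contains every fixed choice of the penalties, as well as $\lambda_a=\lambda_x=N^{-\alpha}$ for $0<\alpha<1/15$. Our results are:

- **Effective Equation.** For smooth data, SPIKE is a perturbation of the Rosenau equation with dispersion length $\ell=(\lambda_a/N)^{1/4}$, before and after the breaking time (Proposition 2.4).
- **Tracking of Initial Shocks.** For any smooth flux, SPIKE converges at rate $O(\ell)$ to piecewise smooth solutions with one moving Lax shock (Theorem 3.1). The limit need not be the entropy solution.
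- **Failure at New Shocks.** For smooth data and fixed penalties, strong limits obey a second conservation law. This prevents convergence near a moving breaking point (Theorem 4.4). For convex fluxes, the total variation diverges throughout the regime (1.3) (Theorem 4.5).

Section 2 derives the effective equation. Section 3 treats shocks in the initial data, and Section 4 treats shocks that form later. Section 5 gives examples, and Section 6 discusses the scope of the results.

## 2. SPIKE Method with Many Kernels

Unless stated otherwise, $f$ is smooth and bounded together with its derivatives. Any other smooth flux can be cut off outside an interval, which does not affect numerical solutions with values in that interval. Primes on functions of $x$ denote $x$-derivatives.

### 2.1 Representation and Evolution

Let $\varphi(x)=\frac12\{x\}^2-\frac12\{x\}+\frac1{12}$, so that $\varphi''=1-\delta_0$ on $\mathbb T$. The numerical solution is
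$$
q=q^N=\int_{\mathbb T}u_0\,dx+\sum_{i=1}^Na_i(t)\,\varphi(x-x_i(t)),\qquad\sum_{i=1}^Na_i=0.
$$
It is a linear spline with $q''=-\sum a_i\delta_{x_i}$. The knots are real numbers read modulo $1$, and they may cross.

Put $h=1/N$. As in [1], initially $x_i=ih$ and $q$ is the linear interpolant of $u_0$, shifted by a constant to have the correct mean. The velocities minimize (1.2) subject to $\sum\dot a_i=0$. Time is continuous, and the knots are never redistributed.

The following optimality conditions are those of [1], where $D$ is written $\mathfrak D$. We include the proof for completeness.

**Lemma 2.1.** *The evolution has a unique global solution. There is $D(\cdot,t)\in W^{2,\infty}(\mathbb T)$ such that*
$$
\partial_tq+\partial_xf(q)=D'',\qquad\lambda_a\dot a_i=D(x_i),\qquad\lambda_x\dot x_i=a_iD'(x_i). \tag{2.1}
$$
*The quantity $\|q\|_2^2+\lambda_a\sum a_i^2$ is constant.*

*Proof.* We have $\int\varphi'(x-y)g'(x)\,dx=g(y)-\int g$ for $g\in H^1(\mathbb T)$. Hence the positive definite normal equations have locally Lipschitz coefficients and right-hand side, and the ODE is locally well posed.

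The residual has mean zero, so it equals $D''$ for a periodic $D$. Varying $\dot x_i$ gives the third equation. Varying $\dot a$ shows that $\lambda_a\dot a_i-D(x_i)$ is independent of $i$, and we absorb this constant into $D$. Finally,
$$
\int q\,\partial_tq=\int qD''=-\sum a_iD(x_i)=-\lambda_a\sum a_i\dot a_i.
$$
The amplitudes therefore stay bounded, which gives global existence. ∎

### 2.2 Scales and Knot Distribution

Define
$$
\ell=(\lambda_ah)^{1/4},\qquad\Lambda=\lambda_a\lambda_x,\qquad\varepsilon=\ell^{1/2}/\Lambda=(N\lambda_a^7\lambda_x^8)^{-1/8}.
$$
Thus (1.3) means $\varepsilon\to0$. We always assume $\varepsilon\le1$, which implies
$$
\ell\le\varepsilon^2,\qquad\lambda_a\ge\Lambda\ge\ell^{1/2},\qquad h\le\ell^{7/2}. \tag{2.2}
$$
All constants, including those in $\lesssim$ and $O(\cdot)$ and the smallness threshold $\varepsilon_0$, may depend on $f$, the exact solution and the final time $T$. They do not depend on $N,\lambda_a,\lambda_x$.

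Let $J$ be a set containing all but at most two of the indices. We call its knots *ordinary*, and measure their displacement and energy by
$$
d=h+\Big(h\sum_{i\in J}|x_i-ih|^2\Big)^{1/2},\qquad A=\lambda_a\sum_{i\in J}a_i^2.
$$

**Lemma 2.2.** *For $\psi\in H^1(\mathbb T)$,*
$$
\Big|\int_{\mathbb T}\psi-h\sum_{i=1}^N\psi(x_i)\Big|\lesssim d\,\|\psi'\|_2.
$$
*If $d\le\ell^{3/2}$, every interval of length $\ell$ contains $O(N\ell)$ knots.*

*Proof.* Let $y\in((i-1)h,ih]$. For $i\in J$, we have $|\psi(x_i)-\psi(y)|\le|x_i-y|\,\mathcal M\psi'(y)$, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator. Integrate in $y$, and use the Cauchy–Schwarz inequality and the $L^2$ bound for $\mathcal M$. Each remaining index contributes at most $h\|\psi'\|_1$. For the second claim, take a bump function of width comparable to $\ell$, with $\|\psi'\|_2\lesssim\ell^{-1/2}$. ∎

### 2.3 The Effective Equation

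Let $P=(1+\ell^4\partial_x^4)^{-1}$. Its convolution kernel $k$ is the periodization of $\ell^{-1}K(x/\ell)$, where
$$
K(y)=\tfrac1{2\sqrt2}\,e^{-|y|/\sqrt2}\Big(\cos\tfrac{y}{\sqrt2}+\sin\tfrac{|y|}{\sqrt2}\Big).
$$
The kernel is even and belongs to $W^{3,\infty}$. For small $\ell$,
$$
\begin{gathered}
\|k^{(j)}\|_r\lesssim\ell^{-1-j+1/r}\quad(0\le j\le3,\ 1\le r\le\infty),\\
-k''(0)\asymp\ell^{-3},\qquad k'''(x)=\tfrac12\ell^{-4}\big(1+O(x/\ell)\big)\quad(0<x<\ell).
\end{gathered} \tag{2.3}
$$

Put $p=Pf(q)$ and $\|g\|_*=\ell^{-1}\|g\|_\infty+\|g'\|_\infty$. Since $\ell^4p''''=f(q)-p$, we have
$$
\|\ell^4p'''\|_*\lesssim1,\qquad\|\ell^4p''\|_\infty\lesssim\ell^2.
$$
With $c_i=\ell^4a_i\dot x_i$, define
$$
S=D-h\sum_{i=1}^ND(x_i)\delta_{x_i}+\sum_{i\in J}c_i\delta'_{x_i},\qquad Z=PS,\qquad W=\sum_{i\notin J}c_i\,k(\cdot-x_i).
$$

**Lemma 2.3.** *We have $D=\ell^4p'''+Z+W'$. Moreover, for $\psi\in C^1(\mathbb T)$,*
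$$
|\langle S,\psi\rangle|\lesssim d\,\|(D\psi)'\|_2+\ell^4\Lambda^{-1}A\,\|D'\|_\infty\|\psi'\|_\infty, \tag{2.4}
$$
*and*
$$
\|Z\|_*\lesssim(d\ell^{-3/2}+\varepsilon A)\|D\|_*,\qquad
d(t)\le h+\varepsilon\ell^{3/2}\int_0^tA^{1/2}\|D'\|_\infty\,dt'. \tag{2.5}
$$

*Proof.* Differentiate $q''=-\sum a_i\delta_{x_i}$ in time. Since $\ell^4\dot a_i=hD(x_i)$,
$$
\ell^4\partial_tq''=-D+S+\sum_{i\notin J}c_i\delta'_{x_i}.
$$
By (2.1), the left side is $\ell^4D''''-\ell^4\partial_x^3f(q)$. Applying $P$ gives the decomposition.

Estimate (2.4) follows from Lemma 2.2 and $\sum_J|a_i\dot x_i|\le\Lambda^{-1}A\|D'\|_\infty$. Taking $\psi=k^{(j)}(x-\cdot)$ for $j=0,1$ gives
$$
\|Z^{(j)}\|_\infty\lesssim\big(d\ell^{-1/2-j}+\ell^{2-j}\Lambda^{-1}A\big)\|D\|_*,
$$
which proves the bound on $Z$. The bound on $d$ follows by integrating
$$
\Big(h\sum_J\dot x_i^2\Big)^{1/2}\le\ell^2\Lambda^{-1}A^{1/2}\|D'\|_\infty. \qquad∎
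$$

**Proposition 2.4.** *Let $u_0$ be Lipschitz with $u_0'\in BV$, and let all knots be ordinary. For $\varepsilon\le\varepsilon_0$ and $t\le T$,*
$$
A+\|D\|_*\lesssim1,\qquad d\lesssim\varepsilon\ell^{3/2}=\ell^2/\Lambda,
$$
*and*
$$
\partial_tq+\partial_xPf(q)=Z'',\qquad\|Z'\|_\infty\lesssim\varepsilon. \tag{2.6}
$$

*Proof.* Initially $\sum|a_i|\le\mathrm{TV}(u_0')$, so $A\lesssim1$ by Lemma 2.1. Here $W=0$. Fix a small constant $\eta$. As long as $d\le\eta\ell^{3/2}$, (2.5) gives $\|Z\|_*\le\frac12\|D\|_*$, and hence $\|D\|_*\lesssim1$. Then $d\lesssim\varepsilon\ell^{3/2}$ by (2.5), so the threshold $\eta\ell^{3/2}$ is never reached. Substituting the decomposition of $D$ into (2.1) gives (2.6). ∎

Without its right side, (2.6) is the Rosenau equation
$$
\partial_tq+\partial_xf(q)+\frac{\lambda_a}N\,\partial_x^4\partial_tq=0.
$$
In this regime, Tikhonov regularization acts as dispersion.

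## 3. Shocks Present in the Initial Data

A jump in $u_0$ gives two knots amplitudes of order $N$. We show that these two knots remain mobile and carry the shock through the others.

**Theorem 3.1.** *Let $f$ be any smooth flux, and let $u$ be a weak solution on $\mathbb T\times[0,T]$. Suppose that $u$ is either smooth, or smooth up to the boundary in a strip $s(t)<x<s(t)+1$, where $s$ is smooth and the traces $u_\pm=u(s(t)\pm0,t)$ satisfy*
$$
f'(u_+)<\dot s<f'(u_-),\qquad\dot s\ne0\qquad(0\le t\le T). \tag{3.1}
$$
*Take $u_0$ right-continuous. Then, for $\varepsilon\le\varepsilon_0$,*
$$
\sup_{t\le T}\|q(t)-u(t)\|_{L^1}\lesssim\ell=(\lambda_a/N)^{1/4},
$$
*and $\inf u-C\ell^{1/2}\le q\le\sup u+C\ell^{1/2}$. In the smooth case, also $\|q-u\|_2^2+\lambda_a\sum a_i^2\lesssim\ell^2$.*

The proof occupies the rest of this section. Because of the asserted pointwise bound, we may cut off $f$. We first treat the case with a shock.

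### 3.1 Setup

Extend $u$ from the strip to a smooth function $U$ on $\mathbb R\times[0,T]$ with bounded derivatives. Let $x_-,x_+$ be the two knots with $x_-(0)<s(0)\le x_+(0)=x_-(0)+h$, and let $J$ index all the others. Initially,
$$
a_\pm(0)=\pm N(u_+-u_-)(0)+O(1),\qquad a_i(0)=O(h)\quad(i\in J).
$$

The *layer* is $I=[x_-,x_+]$, of width $\sigma=x_+-x_-$. Its complement is $Q=(x_+,x_-+1)$. We write $[g]=g(x_+)-g(x_-)$ and set
$$
e=q-U\ \text{ on }Q,\qquad e_+=e(x_+),\qquad e_-=e(x_-+1),\qquad b=|e_-|+|e_+|.
$$
With $B=a_-+a_+$, define the relative energy and the error scale by
$$
E=\frac12\int_Qe^2+\frac12A+\frac{\lambda_a}4\big(B-B(0)\big)^2+\frac12(x_+-s)^2,\qquad
\rho(t)=\ell+\sup_{[0,t]}E^{1/2}.
$$
We have $E(0)\lesssim\ell^4$.

Choose $c_0>0$ so that $(u_+-u_-)(t)/(u_+-u_-)(0)$ lies in $[2c_0,1/(2c_0)]$ for $t\le T$. We work on the maximal interval in $[0,T]$ on which
$$
E\le\ell^{3/2},\qquad d\le\ell^2,\qquad|a_\pm-a_\pm(0)|\le1,\qquad c_0h\le\sigma\le h/c_0. \tag{3.2}
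$$
These inequalities are strict at $t=0$. We will improve each of them for small $\varepsilon$, so that they hold up to time $T$.

### 3.2 Dynamics of the Layer

**Lemma 3.2.** *Under (3.2),*
$$
\|e\|_{L^\infty(Q)}\lesssim\ell^{-1/2}\rho\lesssim\ell^{1/4},\qquad\|q'\|_{L^\infty(Q)}+\sum_J|a_i|\lesssim\ell^{-5/4}.
$$
*On $I$, the function $q$ is affine up to $O(\ell^2)$, and $[q]=\sigma a_++O(\ell^2)$.*

*Proof.* On a subinterval of $Q$ of length $\ell$, Lemma 2.2 bounds the mass of the measure $e''$ by
$$
C\ell+C(N\ell)^{1/2}(A/\lambda_a)^{1/2}\lesssim\ell^{-3/2}\rho.
$$
There $e$ is within $O(\ell^{-1/2}\rho)$ of an affine function. The supremum of an affine function on such an interval is at most $C\ell^{-1/2}$ times its $L^2$ norm. This proves the first bound.

Next, $\sum_J|a_i|\le\ell^{-2}A^{1/2}\lesssim\ell^{-5/4}$. This sum controls the oscillation of $q'$ on $Q$, and the mean of $q'$ on $Q$ is bounded. Crossing $x_-$, we get $q'=a_++O(\ell^{-5/4})$ on $I$. The remaining claims follow because $h\ell^{-5/4}\le\ell^2$. ∎

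In particular, $\sigma/h=(u_+-u_-)(t)/(u_+-u_-)(0)+O(\ell^{1/4})$. This improves the last condition in (3.2).

**Lemma 3.3.** *Under (3.2),*
$$
\|D\|_*\lesssim1,\qquad|D'(x_\pm)|\lesssim h,\qquad d\lesssim\ell^{3/2}\rho,\qquad|\dot x_\pm-\dot s|\lesssim b+\rho. \tag{3.3}
$$
*Moreover, for $\psi\in BV(\mathbb T)$,*
$$
\Big|\int D\psi\Big|\lesssim\ell^2\big(\|\psi\|_\infty+\mathrm{TV}(\psi)\big). \tag{3.4}
$$

*Proof.* Put $R=\|\ell^4p'''+Z\|_*$. By (2.1), $D'(x_\pm)=\mu_\pm c_\pm$, where $\mu_\pm=\lambda_x/(\ell^4a_\pm^2)>0$. Evaluating $D'=f(q)-p+Z'+W''$ at the two knots gives
$$
\big(\mathbb G+\operatorname{diag}(\mu_\pm)\big)c=g,\qquad
\mathbb G=-\begin{pmatrix}k''(0)&k''(\sigma)\\k''(\sigma)&k''(0)\end{pmatrix},\qquad
g_\pm=(f(q)-p+Z')(x_\pm). \tag{3.5}
$$
Here $|g_\pm|\le R$. By (2.3), the eigenvalues of $\mathbb G$ for the eigenvectors $(1,1)$ and $(1,-1)$ are
$$
\kappa_1\asymp\ell^{-3},\qquad\kappa_2=\frac{\sigma}{2\ell^4}\big(1+O(\ell)\big)\le\kappa_1.
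$$
Hence $|c_\pm|\lesssim R\ell^4/h$. Since $|a_\pm|\asymp1/h$, this gives $|\dot x_\pm|\lesssim R$ and $|D'(x_\pm)|\lesssim hR$. Adding the two equations in (3.5) then gives $|c_-+c_+|\lesssim\ell^3R$. From
$$
W=(c_-+c_+)k(\cdot-x_-)+c_+\big(k(\cdot-x_+)-k(\cdot-x_-)\big)
$$
we obtain $\|W^{(j)}\|_\infty\lesssim\ell^{2-j}R$ for $j=0,1,2$.

Thus $\|D\|_*\lesssim R$, and (2.5) yields $R\lesssim1+\ell^{1/2}R$. So $R\lesssim1$. Using (2.5) again, we get $d\lesssim\ell^{3/2}\rho$ and $\|Z\|_*\lesssim\rho$.

Subtracting the equations in (3.5), and using $|[p]|\lesssim\sigma/\ell$, gives
$$
\kappa_2(c_+-c_-)=[f(q)]+O(\rho).
$$
The left side is $2\kappa_2c_++O(\ell)=\sigma a_+\dot x_++O(\ell)$. By Lemma 3.2,
$$
\dot x_+[q]=[f(q)]+O(\rho).
$$
Since $q(x_\pm)=u_\pm+O(b+\rho)$, the Rankine–Hugoniot condition for $u$ gives the bound on $\dot x_+-\dot s$. The estimates $c_-+c_+=O(\ell^3)$ and $B=O(1)$ give $\dot x_+-\dot x_-=O(h/\ell)$. This completes (3.3).

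Finally, $D-Z$ is the derivative of $\ell^4p''+W=O(\ell^2)$. Also $\int Z\psi=\langle S,P\psi\rangle=O(\ell^2\|\psi\|_\infty)$ by (2.4). This proves (3.4). ∎

It follows that $d\lesssim\ell^{9/4}$ and $|\dot a_\pm|\lesssim\ell/\lambda_a\le\ell^{1/2}$. Only the first condition in (3.2) remains to be improved.

### 3.3 Relative Energy Balance

Let $\psi$ be Lipschitz on $\mathbb T$ and of class $W^{2,\infty}$ on $Q$. Integrating by parts twice on $Q$ gives
$$
\int_Qe\psi''+\sum_Ja_i\psi(x_i)=e\psi'\Big|_{x_+}^{x_-+1}+\Gamma\,\psi(x_+)-\int_QU''\psi+O\big(\ell^2\|\psi'\|_\infty\big), \tag{3.6}
$$
where $\Gamma=-B-U'(x_+)+U'(x_-+1)$. Indeed, the slope of $q$ changes across $I$ by $-B-\sum_{i\in J,\,x_i\in I}a_i$. By Lemma 3.2, replacing the values of $\psi$ on $I$ by $\psi(x_+)$ costs $O(h\ell^{-5/4}\|\psi'\|_\infty)$.

We write
$$
\Gamma=\gamma(t)-\big(B-B(0)\big)+O(\rho),\qquad\gamma(t)=-B(0)-U'(s,t)+U'(s+1,t).
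$$
Both $\gamma$ and $\dot\gamma$ are uniformly bounded.

Since $U$ solves (1.1) in the strip, the error satisfies
$$
\partial_te+\partial_x\big(f(U+e)-f(U)\big)=D''+O(\rho)\qquad\text{on }Q. \tag{3.7}
$$
With $\Psi=\int_0^e\tau f'(U+\tau)\,d\tau$, we have
$$
e\,\partial_x\big(f(U+e)-f(U)\big)=\partial_x\Psi+O(e^2). \tag{3.8}
$$
The flux and the moving endpoints therefore contribute to $\frac d{dt}\frac12\int_Qe^2$ the boundary terms
$$
-\tfrac12\big(f'(u_-)-\dot s+O(b+\rho)\big)e_-^2-\tfrac12\big(\dot s-f'(u_+)+O(b+\rho)\big)e_+^2.
$$
By (3.1), their sum is at most $-cb^2$ for some $c>0$.

The other parts of $E$ satisfy
$$
\tfrac12\dot A=\sum_Ja_iD(x_i),\qquad
\frac d{dt}\frac{\lambda_a}4\big(B-B(0)\big)^2=\big(B-B(0)\big)D(x_+)+O(h),
$$
and $\frac d{dt}(x_+-s)^2=O(\rho^2+b\rho)$. Apply (3.6) with $\psi=D$, and (3.4) with $\psi=U''\mathbf 1_Q$. The result is
$$
\dot E\le-cb^2+\gamma D(x_+)+C(\rho^2+b\rho). \tag{3.9}
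$$

### 3.4 A Corrector at the Shock

The term $\gamma D(x_+)$ comes from a mismatch in the jump of the slope. It is only known to be $O(\ell)$, which is too large for (3.2). We remove it by showing that it is nearly a time derivative.

By (3.1), the numbers $\beta_\pm=(f'(u_\pm)-\dot s)/\dot s$ are nonzero and have opposite signs. Let $z(y,t)$ be the decaying solution of
$$
\partial_y^4z=\beta_\pm z\quad(\pm y>0),\qquad
\big(\partial_yz,\ \partial_y^2z,\ \partial_y^3z\big)\Big|_{0^-}^{0^+}=(\gamma,0,0). \tag{3.10}
$$
One half-line has one decaying exponential and the other has two. The three exponents are distinct and nonzero, so the jump conditions form an invertible Vandermonde system. Thus $z$ exists, is unique and real, and is smooth in $t$. It decays exponentially together with its derivatives, uniformly in $t$.

Set
$$
\zeta(x,t)=\ell\sum_{n\in\mathbb Z}z\Big(\frac{x-x_+-n}\ell,t\Big),\qquad
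L=\int_Q\zeta e-\ell^4\sum_Ja_i\zeta''(x_i).
$$
Derivatives of $\zeta$ are taken pointwise away from $x_+$. By (3.10), $\zeta''$ extends to a $C^1$ function on $\mathbb T$ with Lipschitz derivative.

Let $\omega(x)=\exp(-c\operatorname{dist}(x,x_++\mathbb Z)/\ell)$ with $c>0$ small. For $j\le5$,
$$
|\zeta^{(j)}|+\big|\partial_t\zeta^{(j)}+\dot x_+\zeta^{(j+1)}\big|\lesssim\ell^{1-j}\omega.
$$
The Cauchy–Schwarz inequality and Lemma 2.2 give
$$
\int_Q\omega|e|+\ell^2\sum_J\omega(x_i)|a_i|\lesssim\ell^{1/2}\rho. \tag{3.11}
$$

**Lemma 3.4.** *Under (3.2), $|L|\lesssim\ell^{1/2}\rho^2$ and $\dot L=\gamma D(x_+)+O(\rho^2+b\rho)$.*

*Proof.* The first claim follows from (3.11) and $\ell\le\rho$. For the second, write $\simeq$ for equality up to $O(\rho^2+b\rho)$. By (3.7) and integration by parts,
$$
\frac d{dt}\int_Q\zeta e\simeq\int_Q\big(f'(U)-\dot x_+\big)\zeta'e+\int_Q\zeta D''.
$$
Since $\zeta'$ jumps by $\gamma$ at $x_+$, and $D'(x_\pm)=O(h)$,
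$$
\int_Q\zeta D''=\gamma D(x_+)+\int_{\mathbb T}D\zeta''+O(h).
$$

For the discrete part of $L$, (2.1) and (3.11) give
$$
\frac d{dt}\,\ell^4\sum_Ja_i\zeta''(x_i)\simeq h\sum_J(D\zeta'')(x_i)+\ell^4\sum_Ja_i(\dot x_i-\dot x_+)\zeta'''(x_i).
$$
By Lemma 2.2, the first sum on the right differs from $\int_{\mathbb T}D\zeta''$ by $O(d\ell^{-1/2}+h)=O(\rho^2)$. The terms containing $\dot x_i$ total $O(\ell^2A/\Lambda)=O(\rho^2)$. Formula (3.6) with $\psi=\ell^4\zeta'''$ gives
$$
\ell^4\sum_Ja_i\zeta'''(x_i)\simeq-\int_Qe\,\ell^4\zeta^{(5)}.
$$
Combining these relations,
$$
\dot L\simeq\gamma D(x_+)+\int_Qe\,\Big\{\big(f'(U)-\dot x_+\big)\zeta'-\dot x_+\ell^4\zeta^{(5)}\Big\}.
$$

On $Q$, split the sum defining $\zeta$ into the terms with positive argument and those with negative argument. These two parts decay away from $x_+$ and $x_++1$, respectively. By (3.10), the expression in braces vanishes on each part if $(U,\dot x_+)$ is replaced by $(u_+,\dot s)$ or $(u_-,\dot s)$, respectively. By the exponential decay and (3.3), this replacement changes the expression by $O(b+\rho)$. The last integral is therefore $O(\rho^2+b\rho)$. ∎

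*Proof of Theorem 3.1.* Estimate (3.9), Lemma 3.4 and Young's inequality give $\frac d{dt}(E-L)\le C\rho^2$. Hence
$$
\rho(t)^2\lesssim\ell^2+\ell^{1/2}\rho(t)^2+\int_0^t\rho^2.
$$
Gronwall's lemma yields $\rho\lesssim\ell$. This improves the first condition in (3.2), so all the estimates hold on $[0,T]$.

The pointwise bound follows from Lemma 3.2. The $L^1$ error is at most
$$
\|e\|_{L^1(Q)}+C\big(|x_+-s|+\sigma\big)\lesssim\ell.
$$

In the smooth case, let all knots be ordinary, and take $Q=\mathbb T$ and $E=\frac12(\|e\|_2^2+A)$. Only the first two conditions in (3.2) are needed. The bounds on $\|e\|_\infty$, $\|D\|_*$ and $d$, and estimate (3.4), follow as above with $W=0$. There are no boundary terms, so
$$
\dot E\le CE-\int u''D\lesssim E+\ell^2,
$$
and we conclude in the same way. ∎

## 4. Shocks Formed During the Evolution

For the data of Proposition 2.4 there is no pair of large amplitudes. We show that the method then inherits a conservation law of the Rosenau equation which is incompatible with moving shocks.

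### 4.1 A Second Conservation Law

Let $F'=f$, and measure the oscillation at scale $\ell$ by
$$
w(x,t)=\int_{\mathbb R}e^{-|y|/2}\,\big|f(q(x+\ell y,t))-f(q(x,t))\big|\,dy.
$$
The formula for $K$ gives
$$
|f(q)-p|+\sum_{j=1}^3\ell^j|p^{(j)}|\lesssim w\lesssim1. \tag{4.1}
$$

**Proposition 4.1.** *Under the assumptions of Proposition 2.4, every $\phi\in C_c^\infty(\mathbb T\times(0,T))$ satisfies*
$$
\Big|\iint F(q)\,\partial_t\phi+\tfrac12f(q)^2\,\partial_x\phi\Big|
\lesssim\frac{\|w\|_{L^2(\operatorname{supp}\phi)}+\ell}{\Lambda}\,\big(\|\phi\|_\infty+\|\partial_x\phi\|_{L^2}\big). \tag{4.2}
$$

*Proof.* Multiply (2.6) by $f(q)=p+\ell^4p''''$ to obtain
$$
\partial_tF(q)+\partial_x\Big(\tfrac12p^2+\ell^4p'p'''-\tfrac12\ell^4(p'')^2\Big)=f(q)Z''.
$$
By (4.1), the flux equals $\frac12f(q)^2+O(w)$.

At each time, $\int\phi f(q)Z''=\langle S,\chi\rangle$ with $\chi=k''*(\phi f(q))$. Commuting $\phi$ with $k^{(j)}*$ produces an error of $L^2$ norm $O(\ell^{1-j}\|\phi'\|_2)$. Hence
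$$
\ell^2\|\chi\|_2+\ell^3\|\chi'\|_2\lesssim\|\phi w\|_2+\ell\|\phi'\|_2,\qquad\ell^3\|\chi'\|_\infty\lesssim\|\phi\|_\infty.
$$
Insert these bounds in (2.4), and use $\|D\|_*\lesssim1$ and $d\lesssim\ell^2/\Lambda$. This gives
$$
|\langle S,\chi\rangle|\lesssim\Lambda^{-1}\big(\|\phi w\|_2+\ell\|\phi'\|_2+\ell\|\phi\|_\infty\big).
$$
Integration in time proves (4.2). ∎

**Corollary 4.2.** *Fix $\lambda_a,\lambda_x$, and let $u_0$ be as in Proposition 2.4. If a subsequence of $q^N$ converges to $v$ in $L^1(\Omega)$ for an open set $\Omega\subset\mathbb T\times(0,T)$, then in $\Omega$*
$$
\partial_tv+\partial_xf(v)=0,\qquad\partial_tF(v)+\partial_x\tfrac12f(v)^2=0. \tag{4.3}
$$

*Proof.* The first equation follows from (2.1) and $\|D\|_\infty\lesssim\ell$. Strong convergence implies $w\to0$ in $L^2_{\rm loc}(\Omega)$, so (4.2) gives the second. ∎

At a jump with speed $\dot s$, the two Rankine–Hugoniot conditions for (4.3) imply
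$$
\dot s\,\Big(\frac{f(v_-)+f(v_+)}2\,(v_+-v_-)-\int_{v_-}^{v_+}f\Big)=0. \tag{4.4}
$$
The bracket is the error of the trapezoidal rule, which equals $\frac1{12}f''(\xi)(v_+-v_-)^3$ for an intermediate $\xi$. Where $f''\neq0$, only stationary jumps are allowed.

### 4.2 Breaking Points

From now on, $u_0$ is smooth and $u$ is the entropy solution. Let $y_*$ be a global minimum point of $\partial_yf'(u_0(y))$, isolated among such points, with minimum value $-1/T_*<0$. Put
$$
u_*=u_0(y_*),\qquad x_*=y_*+T_*f'(u_*).
$$
We call $(x_*,T_*)$ a *moving breaking point* if $f'(u_*)\ne0$. Note that $f''(u_*)\ne0$ automatically.

The solution is smooth for $t<T_*$, and $\partial_xu$ blows up along the characteristic from $y_*$. No other characteristic reaches $x_*$ at time $T_*$. By the local maximum principle, $u$ is therefore uniformly close to $u_*$ in a small neighborhood of $(x_*,T_*)$.

We use the following theorem of Panov [18], in the local form of De Lellis, Otto and Westdickenberg [19]: *for a uniformly convex flux, a bounded weak solution on an open set that satisfies the entropy inequality for one uniformly convex entropy is an entropy solution there.* We also use Oleinik's one-sided Lipschitz estimate and the $BV$ chain rule; see [20].

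**Lemma 4.3.** *Let $\Omega$ be a neighborhood of a moving breaking point. There is no solution $v$ of (4.3) in $\Omega$ which equals $u$ for $t<T_*$ and has either of the following properties:*

*(a) $v$ takes values in a compact interval on which $f'f''\ne0$;*

*(b) $v\in BV(\Omega)$ takes values in a compact interval on which $f''>0$.*

*Proof.* It suffices to show that $v(x,t)$ and $v(-x,-t)$ are both entropy solutions near the breaking point and its reflection. Oleinik's estimate then bounds $\partial_xv$ locally from both sides, which contradicts the blowup of $\partial_xu$.

In case (a), we may assume $f''>0$ after reflecting $x$. One of $\pm F$ is a uniformly convex entropy, and it is conserved. The quoted theorem applies to both functions.

In case (b), suppose $f'(u_*)>0$; the other sign is analogous. Shrink $\Omega$ to a rectangle in which $f'(u)>0$ for $t<T_*$. By (4.4), the normal to the jump set of $v$ has zero time component almost everywhere.

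Let $\eta$ be smooth, with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$. The measure $\partial_t\eta(nf'(v))$ has no jump part, so the chain rule and (4.3) give
$$
\partial_t\,\eta\big(nf'(v)\big)=-n\,\eta'\big(nf'(v)\big)f''(v)f'(v)\,\widetilde\partial_xv,
$$
where $\widetilde\partial_xv$ is the diffuse part of $\partial_xv$. The coefficient is uniformly bounded and vanishes unless $0<f'(v)<1/n$. Letting $n\to\infty$, we obtain $\partial_t\mathbf 1_{\{f'(v)>0\}}=0$.

Thus $f'(v)>0$ almost everywhere in the rectangle. Since $f$ is injective on the closure of this range of values, stationary jumps are also impossible. By the chain rule, $v$ conserves every entropy, and the claim follows. ∎

### 4.3 Nonconvergence

**Theorem 4.4.** *Fix $\lambda_a,\lambda_x$. Suppose that $u$ has a moving breaking point, and let $T>T_*$.*

*(i) For every neighborhood $\Omega\subset\mathbb T\times(0,T)$ of that point,*
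$$
\liminf_{N\to\infty}\|q^N-u\|_{L^1(\Omega)}>0.
$$

*(ii) If instead $f$ is any smooth flux with $f''>0$, no uniformly bounded subsequence of $q^N$ converges weakly to $u$ on $\mathbb T\times(0,T)$.*

*Proof.* If (i) fails, then $u$ satisfies (4.3) near the breaking point by Corollary 4.2. This contradicts Lemma 4.3(a).

For (ii), take such a subsequence and cut off $f$ outside an interval containing its values and those of $u$. We first show that it converges strongly on some spatial interval for all times near $T_*$.

Choose $y_0$ with $\partial_yf'(u_0(y_0))\ge0$, and put $x_0=y_0+T_*f'(u_0(y_0))$. Then $u$ is smooth near $(x_0,T_*)$. Let
$$
e=q-u,\qquad m=\tfrac12e^2\,dx+\tfrac12\lambda_a\sum a_i^2\delta_{x_i}.
$$
For smooth $\phi\ge0$ supported near $x_0$, integration by parts gives
$$
\int\phi\,eD''+\sum\phi(x_i)a_iD(x_i)=-2\int\phi'eD'+O(\ell).
$$
In this region, $D'=(1-P)(f(q)-f(u))+o(1)$. Also $\max|\dot x_i|\to0$, because $|a_i|\lesssim h+\ell/\lambda_a$. Together with (3.8), these facts yield
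$$
\frac d{dt}\int\phi\,dm\le\int\big(\partial_t\phi+C_1|\phi'|+C\phi\big)\,dm+o(1),
$$
where $C_1$ depends only on the cut-off flux.

Take $\phi=\phi_0(|x-x_0|+C_1(t-T_*))$, where $\phi_0$ is smooth and nonincreasing, equals $1$ on $(-\infty,r]$, and vanishes on $[2r,\infty)$. Choose $r$ small and put $\tau=r/(2C_1)$. At time $T_*-\tau$, the mass of $m$ tends to zero by Theorem 3.1. Gronwall's lemma shows that $q^N\to u$ in $L^2$ on $\{|x-x_0|<r/2,\ |t-T_*|<\tau\}$.

Pass to a further subsequence with $f(q^N)\rightharpoonup\bar f$. Since $q^N\rightharpoonup u$, equation (2.1) gives $\partial_x(\bar f-f(u))=0$. The difference vanishes near $x_0$, so $\bar f=f(u)$ on the whole slab $|t-T_*|<\tau$. The convexity inequality
$$
f(q^N)-f(u)-f'(u)(q^N-u)\ge c\,(q^N-u)^2
$$
now gives strong convergence on that slab, contradicting (i). ∎

### 4.4 Oscillations

The next result identifies the failure as oscillatory. It allows the penalties to vanish as $N\to\infty$.

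**Theorem 4.5.** *Assume (1.3). Suppose that $u$ has a moving breaking point, and let $T>T_*$.*

*(i) For every smooth flux with $f''>0$,*
$$
\sup_{t\le T}\mathrm{TV}\big(q^N(t)\big)\to\infty.
$$

*(ii) Let $f$ be bounded with its derivatives. Suppose that, on a neighborhood $\Omega\subset\mathbb T\times(0,T)$ of the breaking point, all $q^N$ take values in a compact interval on which $f'f''\ne0$. Then there is $c>0$ such that, for all large $N$,*
$$
\iint_\Omega|\partial_xq^N|\ge c\,\varepsilon^{-2}=c\,(N\lambda_a^7\lambda_x^8)^{1/4}.
$$

*Proof.* Put $V=\iint_\Omega|\partial_xq|$, with $\Omega=\mathbb T\times(0,T)$ in case (i). For a bounded flux and a compact set $\Omega'\subset\Omega$,
$$
\iint_{\Omega'}w^2\lesssim\iint_{\Omega'}w\le C_{\Omega'}\,\ell\,(V+1).
$$
Since $\ell/\Lambda^2=\varepsilon^2$, the first factor on the right of (4.2) tends to zero whenever $\varepsilon^2V\to0$.

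(i) Suppose that the total variation is bounded along a subsequence. The mean is conserved, so the subsequence is uniformly bounded and we may cut off $f$. By (2.1) and Proposition 2.4, $\partial_tq^N$ is bounded in $L^\infty(0,T;W^{-1,\infty})$. The Aubin–Lions lemma gives a further subsequence converging in $L^1$ to some $v\in L^\infty(0,T;BV)$.

By (4.2), $v$ satisfies (4.3), and the first equation shows that $v$ is $BV$ in space-time. By Theorem 3.1, $v=u$ for $t<T_*$. This contradicts Lemma 4.3(b).

(ii) Suppose that $\varepsilon^2V\to0$ along a subsequence. Then $D'=f(q)-p+Z'\to0$ in $L^2_{\rm loc}(\Omega)$, so $\partial_tq+\partial_xf(q)\to0$ in $H^{-1}_{\rm loc}(\Omega)$.

By (4.2), the distribution $\partial_tF(q)+\partial_x\frac12f(q)^2$ is locally the sum of a measure of vanishing mass and a term tending to zero in $H^{-1}$. It is also bounded in $W^{-1,\infty}(\Omega)$. Murat's lemma [20] shows that it is precompact in $H^{-1}_{\rm loc}(\Omega)$.

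The div–curl lemma [21] now implies that the Young measure $\nu$ of a further subsequence satisfies, almost everywhere,
$$
\iint\big(f(\alpha)-f(\beta)\big)\Big(\frac{f(\alpha)+f(\beta)}2(\alpha-\beta)-\int_\beta^\alpha f\Big)\,d\nu(\alpha)\,d\nu(\beta)=0.
$$
The integrand equals $\frac1{12}f'(\xi_1)f''(\xi_2)(\alpha-\beta)^4$ for intermediate values $\xi_1,\xi_2$. It has a strict sign off the diagonal, so $\nu$ is a Dirac mass and the convergence is strong. The limit satisfies (4.3) and equals $u$ for $t<T_*$, contradicting Lemma 4.3(a). ∎

**Remark 4.6 (Sharpness of the Rate).** Lemma 2.1 gives $\|q\|_2\lesssim1$ and $\sum|a_i|\lesssim\ell^{-2}$. By interpolation, $\mathrm{TV}(q)^2\lesssim\|q\|_1\sum|a_i|\lesssim\ell^{-2}$. For fixed penalties, the variation in Theorem 4.5(ii) therefore has exact order $N^{1/4}$.

## 5. Examples

### 5.1 Burgers' Equation

Let $f(u)=u^2/2$. The datum $u_0=\sin(2\pi x)+\frac12$ is used in [1] to illustrate the clustering of knots. It has a moving breaking point with $T_*=1/(2\pi)$ and $u_*=\frac12$. Under (1.3), SPIKE converges before $T_*$, and its total variation is unbounded on every longer time interval.

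The zigzag solution of [1] shows the dependence on history directly. Add a constant $c\ne0$ to its initial datum, which is a triangle wave of height $1$. For $t\ge\frac14$, the entropy solution is the sawtooth
$$
u(x,t)=c+\frac{2\{x-ct\}-1}{2t+\frac12}.
$$
Fix the penalties. If SPIKE is initialized from $u(\cdot,t_0)$ with $t_0>\frac14$, it converges to $u$ by Theorem 3.1. If it is initialized from $u(\cdot,0)$, then by Corollary 4.2 and (4.4) no uniformly bounded subsequence converges to $u$ in $L^1$ near any point of the shock. The same shock is captured or missed according to when the computation starts.

### 5.2 Buckley–Leverett Equation

The test problem of [1] has
$$
f(u)=\frac{u^2}{u^2+(1-u)^2},\qquad u_0=\sin^4(\pi x).
$$
This flux is bounded on $\mathbb R$ with all its derivatives. The function $\partial_yf'(u_0)$ is analytic, nonconstant and of mean zero, so its minimum is negative and attained at isolated points. At such a point $u_0'\ne0$, hence $0<u_*<1$ and $f'(u_*)>0$.

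Theorem 4.4(i) therefore applies with no assumption on the numerical solution. For any fixed penalties and any $T>T_*$, no subsequence of SPIKE solutions converges to the entropy solution in $L^1(\mathbb T\times(0,T))$.

### 5.3 A Limit That Violates the Entropy Condition

Take
$$
f(u)=u+(u^2-1)\big(u^2-\tfrac12\big),\qquad u_0=2\{x\}-1.
$$
The initial jump has $u_-=1$, $u_+=-1$ and speed $1$, while $f'(u_-)=2$ and $f'(u_+)=0$. Solve (1.1) classically with datum $2x-1$ near $[0,1]$, and let $s$ solve the Rankine–Hugoniot ODE. For a short time, this defines a periodic weak solution satisfying (3.1). Its $L^2$ norm increases:
$$
\frac d{dt}\,\frac12\|u\|_2^2\,\Big|_{t=0}=\int_{-1}^1(v^2-1)\big(v^2-\tfrac12\big)\,dv=\frac25.
$$
It is therefore not the entropy solution. By Theorem 3.1, SPIKE converges to it throughout the regime (1.3), including along sequences with $\lambda_a=\lambda_x\to0$. In view of Lemma 2.1, the extra energy is drawn from the two large amplitudes.

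## 6. Conclusions

When the number of kernels grows and the regularization does not decrease quickly, the two tasks of a shock-capturing method separate. A jump in the data supplies two mobile knots, which track a moving Lax shock whether or not it is admissible. Smooth data supply no such pair. The method is then dispersive and breaks down at a moving breaking point. For convex fluxes, a refinement with bounded total variation past such a point must keep $N\lambda_a^7\lambda_x^8$ bounded.

These results are asymptotic. The parameters $N=500$ and $\lambda_a=\lambda_x=10^{-7}$ used in [1] lie far outside the regime treated here, so there is no conflict with those experiments. We have not shown that the error bound in Theorem 4.4(i) stays away from zero as the penalties decrease. We have also not treated stationary shocks, shock interactions or systems.

The exponents in (1.3) are probably not optimal. Moving the $N\ell$ knots of a layer of width $\ell$ costs about $\lambda_xN\ell$, while leaving them at rest costs a squared residual of about $1/\ell$. This heuristic suggests that the transition occurs when $N\lambda_a\lambda_x^2$ is of order one. Locating it rigorously remains open.

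## References

[1] H. Su, L. Zhang, and J. Zhao, *SPIKE: Stable physics-informed kernel evolution method for solving hyperbolic conservation laws*, arXiv:2510.18266. We follow the formulation and examples of the first version.

[2] K. Miller and R. N. Miller, *Moving finite elements. I*, SIAM J. Numer. Anal. 18 (1981).

[3] B. J. Lucier, *A moving mesh numerical method for hyperbolic conservation laws*, Math. Comp. 46 (1986).

[4] J. Bruna, B. Peherstorfer, and E. Vanden-Eijnden, *Neural Galerkin schemes with active learning for high-dimensional evolution equations*, arXiv:2203.01360.

[5] M. Feischl, C. Lasser, C. Lubich, and J. Nick, *Regularized dynamical parametric approximation*, arXiv:2403.19234.

[6] A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel: Convergence and generalization in neural networks*, NeurIPS (2018).

[7] L. Chizat, E. Oyallon, and F. Bach, *On lazy training in differentiable programming*, NeurIPS (2019).

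[8] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna, *Gradient dynamics of shallow univariate ReLU networks*, NeurIPS (2019).

[9] P. Rosenau, *Dynamics of dense discrete systems: High order effects*, Progr. Theoret. Phys. 79 (1988).

[10] H. A. Erbay, S. Erbay, and A. Erkip, *A comparison of solutions of two convolution-type unidirectional wave equations*, arXiv:2209.07904.

[11] G. M. Coclite and L. di Ruvo, *A singular limit problem for conservation laws related to the Rosenau equation*, arXiv:1503.07400.

[12] G. A. El, M. A. Hoefer, and M. Shearer, *Expansion shock waves in regularized shallow-water theory*, Proc. R. Soc. A 472 (2016).

[13] P. D. Lax and C. D. Levermore, *The small dispersion limit of the Korteweg–de Vries equation. I*, Comm. Pure Appl. Math. 36 (1983).

[14] J. Goodman and P. D. Lax, *On dispersive difference schemes. I*, Comm. Pure Appl. Math. 41 (1988).

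[15] E. Tadmor, *Convergence of spectral methods for nonlinear conservation laws*, SIAM J. Numer. Anal. 26 (1989).

[16] N. Leger, *$L^2$ stability estimates for shock solutions of scalar conservation laws using the relative entropy method*, Arch. Ration. Mech. Anal. 199 (2011).

[17] J. Goodman and Z. Xin, *Viscous limits for piecewise smooth solutions to systems of conservation laws*, Arch. Ration. Mech. Anal. 121 (1992).

[18] E. Yu. Panov, *Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy*, Math. Notes 55 (1994).

[19] C. De Lellis, F. Otto, and M. Westdickenberg, *Minimal entropy conditions for Burgers equation*, Quart. Appl. Math. 62 (2004).

[20] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016.

[21] L. Tartar, *Compensated compactness and applications to partial differential equations*, in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979.
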